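# Tradeoff directions of closed convex sets. A short proof for cones with compact base

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of a theorem of Bednarczuk. In a normed space ordered by a closed convex pointed cone with a compact base, every tradeoff direction of a closed convex set is tangent to the set of efficient points. If the space is complete, it is also tangent to the set of properly efficient points. We also prove her sufficient condition for tradeoff directions in Banach spaces, and show that it can fail in incomplete spaces.

**Key words:** tradeoff directions, proper efficiency, tangent cones, compact base

## 1 Introduction

Tradeoff directions were introduced for convex problems by Henig and Buchanan [10]; for nonconvex problems see [11]. Bednarczuk [1] related them to the efficient and properly efficient points of a closed convex set. The purpose of this note is to derive her main theorem from one elementary lemma, which is proved in full.

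Throughout, $Y$ is a real normed space with open unit ball $U$, ordered by a closed convex pointed cone $\Omega\neq\{0\}$. For a cone $C$ we write $C^{\geq}=C\setminus\{0\}$. A point $y$ of a set $A\subset Y$ is *efficient*, $y\in P(A)$, if
$$A\cap(y+\Omega^{\geq})=\emptyset .$$
It is *properly efficient*, $y\in GP(A)$, if there is a convex cone $C$ with
$$\Omega^{\geq}\subset \operatorname{int}C\quad\text{and}\quad A\cap(y+C^{\geq})=\emptyset .$$

A *representation* of a vector $d$ at $y\in A$ consists of numbers $h_n\downarrow0$ and points $y_n\in A$ such that $(y_n-y)/h_n\to d$. The vectors that have a representation form the tangent cone $T_A(y)$.

**Definition 1.1** ([10], [1]) *The elements of $PT_A(y):=P(T_A(y))$ are the* tradeoff directions *of $A$ at $y$.*

The main theorem of [1] assumes that $\Omega$ has a compact base, $A$ is closed and convex, and $y\in GP(A)$. It states that every tradeoff direction at $y$ has a representation with $y_n\in P(A)$ [1, Th. 3.2]. If moreover $Y$ is a weakly complete Banach space and $\Omega$ is completely regular, one can take $y_n\in GP(A)$ [1, Th. 3.4]. Each version is argued by contradiction, in four cases according to the ratio of two step lengths. Each also quotes an existence theorem, which for proper efficiency is that of Truong [14].

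Theorem 3.1 below gives both versions by one direct argument, with no subsequences, no ratios of step lengths, and no quoted existence theorem, density theorem or variational principle. Weak completeness, complete regularity and the hypothesis $y\in GP(A)$ are not used, and the sequence $h_n$ may be prescribed. The argument also avoids a gap in the proof of [1, Th. 3.4], see Remark 3.1. We know of no other proof of that theorem in print.

**Remark 1.1** Close relatives of the version for $P(A)$ occur in sensitivity analysis, see Tanino [13], Shi [12], and also [2]. Enlarging the ordering cone is an idea of Henig [9]. Doing so by adding a ball to the base is the standard device in density theorems for properly efficient points, see Borwein and Zhuang [5] and, more recently, [8]. The statement of Lemma 3.1 is not new. Part (a) is the usual existence argument on a compact section. Part (b) is a form of the support cone lemma of Bishop and Phelps [3] and of the drop theorem of Daneš [6], and our halving procedure is a reduced form of the iteration customary for such results. What we contribute is the direct passage from this lemma to the theorem.

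## 2 Basic facts and definitions

A *base* of $\Omega$ is a convex set $\Theta$ with $0\notin\operatorname{cl}\Theta$ and $\Omega=\operatorname{cone}(\Theta)$, where $\operatorname{cone}(\Theta)=\bigcup_{t\ge0}t\Theta$.

We need three standard consequences of convexity.

**Proposition 2.1** *Let $A,D\subset Y$ be nonempty convex sets.*

*(i) For $y\in A$, the sets $A_h=(A-y)/h$ increase as $h\downarrow0$, and $T_A(y)=\operatorname{cl}\bigcup_{h>0}A_h$. In particular, $T_A(y)$ is a closed convex cone.*

*(ii) If $x\in A$, $s>0$, and $x+sD$ misses $A$, then $x+tD$ misses $A$ for all $t\ge s$.*

*(iii) $sD+tD\subset(s+t)D$ for all $s,t\ge0$.*

**Proof.** If $x$ and $x+tv$ lie in $A$, then so does $x+sv$ for $0\le s\le t$. This gives (ii) and the monotonicity in (i). Every tangent vector is a limit of points of $\bigcup_h A_h$. Conversely, if $d$ lies in the closure of this union, then $\operatorname{dist}(d,A_h)\to0$ as $h\downarrow 0$ by monotonicity, so $d$ is tangent. Assertion (iii) restates the convexity of $D$. $\square$

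**Remark 2.1** The definition of a base in [1] does not mention convexity. For compact bases this makes no difference. Let $\Theta$ be compact, with $0\notin\Theta$ and $\Omega=\operatorname{cone}(\Theta)$. For each $\theta\in\Theta$, separating $-\theta$ from $\Omega$ gives a continuous linear functional that is nonnegative on $\Omega$ and positive at $\theta$. A finite sum $f$ of these is positive on $\Theta$. Then $\Omega\cap f^{-1}(1)=\{\theta/f(\theta)\mid\theta\in\Theta\}$ is a compact convex base.

## 3 Main results

We treat the necessary condition first and the sufficient condition afterwards. The lemma says that if no full step from a point of $A$ along $D$ stays in $A$, then from some nearby point of $A$ no positive step along $D$ does.

**Lemma 3.1** *Let $A\subset Y$ be closed and convex, and let $x\in A$. Let $D$ be a nonempty convex set such that $\|b\|\le r$ for all $b\in D$ and $A\cap(x+D)=\emptyset$. Suppose that either*

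*(a) $D$ is compact, or*

*(b) $D$ is open and $Y$ is complete.*

*Then there is $z\in A$ with $\|z-x\|\le r$ and*
$$A\cap(z+tD)=\emptyset\quad\text{for all } t>0 .$$

**Proof.** (a). In the nonempty compact set $\{(s,b)\in[0,1]\times D\mid x+sb\in A\}$ choose a pair with the largest $s$, and put $z=x+sb$. For $t>0$ we have $z+tD\subset x+(s+t)D$. The latter set misses $A$, by the choice of $s$ if $s+t\le1$, and by Proposition 2.1 (ii) otherwise.

(b). Starting from $x_0=x$, we construct points $x_n\in A$ with
$$A\cap(x_n+2^{-n}D)=\emptyset . \tag{1}$$
Given $x_n$, put $s=2^{-n-1}$. If $x_n+sD$ misses $A$, let $x_{n+1}=x_n$. Otherwise let $x_{n+1}$ be any point of $A\cap(x_n+sD)$. Then $x_{n+1}+sD\subset x_n+2sD$, so (1) again holds for $n+1$.

Since $\|x_{n+1}-x_n\|\le 2^{-n-1}r$, the points $x_n$ converge to some $z\in A$ with $\|z-x\|\le r$. Let $a\in A$ and $t>0$. By (1) and Proposition 2.1 (ii), $a-x_n\notin tD$ as soon as $2^{-n}\le t$. As $tD$ is open, $a-z\notin tD$. $\square$

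**Theorem 3.1** *Let $\Omega$ have a compact base. Let $A\subset Y$ be closed and convex, $y\in A$, and $d\in PT_A(y)$. Let $h_n\downarrow0$ be given.*

*(i) There are $y_n\in P(A)$ with $(y_n-y)/h_n\to d$.*

*(ii) If $Y$ is a Banach space, the points $y_n$ can be taken in $GP(A)$.*

**Proof.** Write $E=P(A)$ in case (i) and $E=GP(A)$ in case (ii). Scale the compact base $\Theta$ so that $\Theta\subset U$, and fix $\varepsilon>0$.

Since $d$ is efficient in $T_A(y)$, the compact set $d+\varepsilon\Theta$ misses the closed set $T_A(y)$. Hence, for some $0<\delta\le\varepsilon$,
$$T_A(y)\cap(d+\varepsilon\Theta+2\delta U)=\emptyset . \tag{2}$$
Put
$$D=\varepsilon\Theta\ \text{ in case (i)},\qquad D=\varepsilon\Theta+\delta U\ \text{ in case (ii)},$$
and let $C$ be the convex cone $\operatorname{cone}(D)$. In case (i), $C=\Omega$. In case (ii), $\Omega^{\geq}$ lies in the open set $\bigcup_{t>0}tD$, so $\Omega^{\geq}\subset\operatorname{int}C$.

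By Proposition 2.1 (i), for every sufficiently small $h>0$ the closed convex set $A_h=(A-y)/h\subset T_A(y)$ contains a point $x$ with $\|x-d\|<\delta$. By (2), $x+D$ misses $A_h$. Lemma 3.1 with $r=2\varepsilon$ gives $z\in A_h$ such that
$$\|z-d\|\le3\varepsilon\quad\text{and}\quad A_h\cap(z+C^{\geq})=\emptyset .$$
Multiplying by $h$ and adding $y$, we obtain $y+hz\in E$. Thus $E\neq\emptyset$ and $\operatorname{dist}(y+hd,E)\le3\varepsilon h$ for all small $h$. As $\varepsilon$ was arbitrary,
$$\operatorname{dist}(y+hd,E)=o(h)\quad\text{as } h\downarrow0 .$$
It remains to pick $y_n\in E$ with $\|y_n-y-h_nd\|\le\operatorname{dist}(y+h_nd,E)+h_n^2$. $\square$

This proves Theorems 3.2 and 3.4 of [1]. The finite-dimensional statement [1, Cor. 3.1] follows.

**Corollary 3.1** *Let $\Omega\subset R^m$ be a nonzero closed convex pointed cone, $A\subset R^m$ a closed convex set, and $y\in A$. Every $d\in PT_A(y)$ has a representation with $y_n\in GP(A)$.*

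**Proof.** Remark 2.1, applied to the unit vectors of $\Omega$, gives a compact base. Apply Theorem 3.1 (ii). $\square$

In the rest of the note we use the following well-known fact. For a convex set $A$ and $z\in A$,
$$T_A(z)\cap\Omega^{\geq}\neq\emptyset\quad\Longrightarrow\quad z\notin GP(A). \tag{3}$$
Indeed, if $C$ is a cone with $\Omega^{\geq}\subset\operatorname{int}C$, then the open set $(\operatorname{int}C)\setminus\{0\}$ meets $T_A(z)$. It therefore meets some $(A-z)/h$, and so $A$ meets $z+C^{\geq}$.

**Remark 3.1** The proof of [1, Th. 3.4] takes a properly efficient point of a section $A\cap(a+\Omega)$ and infers from convexity that it is properly efficient in $A$. This inference is not valid in general. For the closed unit disc $A\subset R^2$ and $\Omega=R^2_+$, the section at $a=(1,0)$ is $\{a\}$, while $a\notin GP(A)$ by (3). In the proof above the cone is enlarged before the point is chosen, so the problem does not arise.

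Completeness cannot be omitted from Theorem 3.1 (ii). The next example reflects the known lack of support points in incomplete spaces, cf. [7].

**Example 3.1** Let $c_{00}$ be the space of finitely supported sequences with the supremum norm and unit vectors $e_k$. In $Y=c_{00}\times R\times R$, let $\Omega$ be the ray through $(0,0,1)$, and let
$$A=\Big\{(x,s,r)\ \Big|\ r+\sum_{k\ge1}|kx_k-2^{-k}s|\le0\Big\}.$$
The sum is a lower semicontinuous seminorm, so $A$ is a closed convex cone and $T_A(0)=A$. We have $0\in GP(A)$, since $r\le0$ on $A$, and $d=(0,1,-1)\in PT_A(0)$.

Let $z=(x,s,r)\in A$ with $s>0$. For all large $k$ we have $x_k=0$, and hence $z+2^{-k}s\,(e_k/k,0,1)\in A$. Thus $(0,0,1)\in T_A(z)$, and $z\notin GP(A)$ by (3). So $s\le0$ on $GP(A)$, and $d$ has no representation at $0$ by properly efficient points.

We turn to the sufficient condition [1, Th. 3.5], which needs no base. It is stated there for normed spaces. We prove it for Banach spaces only, and Example 3.2 shows that it is false without completeness. The point $p$ below comes from the standard construction of a quasi relative interior point, see [4].

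**Theorem 3.2** *Let $Y$ be a Banach space, $A\subset Y$ a closed convex set, $y\in A$, and $d\in T_A(y)$. If every representation of $d$ has at least one term $y_n\in GP(A)$, then $d\in PT_A(y)$.*

**Proof.** We may take $y=0$. Suppose that $d+\omega\in T_A(0)$ for some $\omega\in\Omega^{\geq}$. List as $a_1,a_2,\dots$ the points of one representation of $d$ and of one representation of $d+\omega$. Choose $\lambda_k>0$ with $\sum\lambda_k\le\frac12$ and $\sum\lambda_k\|a_k\|<\infty$, and put $p=\sum\lambda_ka_k$.

Since $A$ is closed, convex and contains $0$, it contains $p$ and all the points $p\pm\lambda_ka_k$. The closed convex cone $T_A(p)$ therefore contains the closed linear span of the $a_k$. In particular, $\omega\in T_A(p)$.

Take a representation $y_n/h_n\to d$ with $h_n\le1$, and put
$$z_n=(1-h_n^2)y_n+h_n^2p\in A .$$
Then $z_n/h_n\to d$. By convexity $h_n^2(A-p)\subset A-z_n$, so $\omega\in T_A(z_n)$. By (3), no $z_n$ lies in $GP(A)$, which contradicts the hypothesis. $\square$

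**Example 3.2** Let $u$ be the sequence with $u_k=2^{-k}$ for even $k$ and $u_k=0$ for odd $k$, and let $v_k=2^{-k}-u_k$. Take $Y=c_{00}+\operatorname{span}\{u,v\}$ with the supremum norm. Let $\Omega$ be the ray through $v-u$, and let
$$A=\{x\in Y\mid 0\le x_k\le4^{-k}\text{ for all }k\}.$$
This set is closed and convex. The bounds force the coefficients of $u$ and $v$ to vanish, so $A\subset c_{00}$.

Given $z\in A$, choose an even $k$ with $z_k=0$. The cone $C=\{x\in Y\mid x_k<0\}\cup\{0\}$ shows that $z\in GP(A)$. Hence $GP(A)=A$, and all terms of all representations are properly efficient. However, $u$ and $v$ lie in $T_A(0)$, being limits of nonnegative elements of $c_{00}$, and $v-u\in\Omega^{\geq}$. So $u$ is not a tradeoff direction at $0$.
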